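# Final cost of simulated annealing by the generalized transition probability in the random edge cover problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simulated annealing with the acceptance probability of Tsallis and Stariolo for the minimum edge cover problem on the complete bipartite graph with $n+n$ vertices, using single-edge moves. For $q>1$ and a temperature decaying as $t^{-c}$, the process is strongly ergodic if and only if $c\le (q-1)/2$. Its limit is an explicit distribution spread over all perfect matchings. For independent exponential edge costs of mean one and $1<q<3/2$, the cost in this limit tends, as $n\to\infty$, to

$$\frac{2\,\Gamma(q)^2\,\Gamma(3-2q)}{\Gamma(2-q)^2\,\Gamma(2q-1)}>2,$$

whereas the optimal cost is known to tend to about $1.456$. The mean final cost grows as $\log n$ at $q=3/2$, as a power of $n$ for $3/2<q<2$, as $n/\log n$ at $q=2$, and linearly for $q>2$. We find all the prefactors. If $c<(q-1)/2$, these mean costs are reached in a number of steps polynomial in $n$.

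## 1 Introduction

Simulated annealing searches for the minimum of a cost function with a Markov chain whose uphill moves become rarer as a temperature is lowered [1]. With the Boltzmann acceptance probability, the chain reaches the optimum if the temperature falls as ${\rm const}/\log t$ with a large enough constant [2, 3].

Tsallis and Stariolo [4] replaced the Boltzmann factor by a power law with a parameter $q$. For $q>1$, Nishimori and Inoue [5] showed that this chain forgets its initial condition under a schedule $T\propto t^{-c}$ with $c\le(q-1)/R$, where $R$ is of the order of the diameter of the state space (see also the review [6]). They conjectured convergence to the optimum, and their bound leads to an estimated running time exponential in the system size.

The general theory of annealing [7, 8] gives reason to doubt the conjecture, since the limit is selected by an effective energy that need not be the cost function. That theory concerns a fixed finite system, however, and does not say how much is lost in a large one. We therefore ask: *what is the cost of the state that generalized annealing delivers on a standard random optimization problem, as a function of $q$?*

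We answer this for every $q>1$ for the bipartite edge cover problem with exponential costs and single-edge moves. The optimal cost in this problem tends to $\omega^2+2\omega\approx1.456$, where $\omega{\rm e}^\omega=1$ [9]. The cost of the best perfect matching tends to $\pi^2/6$, as predicted by Mézard and Parisi [10] and proved by Aldous [11]. The formula in the abstract is the corresponding constant for generalized annealing. It tends to $2$ as $q\downarrow1$ and diverges at $q=3/2$. We also find the exact critical cooling exponent, $(q-1)/2$, which does not depend on $n$, and we prove polynomial-time convergence below it.

The limit distribution is normalized by the permanent of a heavy-tailed random matrix. Antunović [12] found the leading order of the logarithm of such permanents, with a transition corresponding to our $q=2$. For the free energy of the usual assignment problem, see [13]. The final cost needs more than a free energy, because it is sensitive to rare expensive edges. Our main tool for these edges is a bound, uniform in $n$ for $1<q<2$, on all negative moments of a ratio of permanents (Lemma 4).

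Section 2 defines the chain, and section 3 proves its convergence. The final cost is computed in section 4 for $1<q<2$ and in section 5 for $q\ge2$. Section 6 discusses the results.

## 2 Markov chain on edge covers

Let $n\ge2$, and call the vertices on the two sides of the complete bipartite graph *rows* and *columns*. Each of the $n^2$ edges has a cost $w_e>0$. The state space $\mathcal S$ consists of the *edge covers*, the sets of edges that meet every vertex. The *cost function* is $E(x)=\sum_{e\in x}w_e$. The covers with $n$ edges are the perfect matchings, and we denote their set by $\mathcal M$.

In one step we choose an edge uniformly and toss a fair coin to propose its presence or absence. A proposal that uncovers a vertex is discarded. The *generation probability* is thus $P(x,y)=1/(2n^2)$ for covers differing in one edge. We fix $q>1$ and write

$$\gamma=q-1,\qquad \alpha=1/\gamma .$$

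Downhill moves are always accepted. A move that raises the cost by $\Delta$ has the *acceptance probability* $(1+\gamma\Delta/T)^{-\alpha}$. As in [5], the *annealing schedule* is

$$T(t)=b/(t+2)^{c}\qquad(b,c>0).$$

Let $G(t)$ be the transition matrix, let $G(s,t)=G(s)\cdots G(t-1)$, and let $\|\cdot\|$ be the $\ell^1$ norm. The chain is *weakly ergodic* if $\|(p-p')G(s,t)\|\to0$ as $t\to\infty$, for all $s$ and all distributions $p,p'$. It is *strongly ergodic with limit $\mu$* if $\|pG(s,t)-\mu\|\to0$ for all $s$ and $p$.

Put $\epsilon=T^\alpha$. The addition of an edge $e$ is accepted with probability

$$\lambda_e=\epsilon\,(T+\gamma w_e)^{-\alpha}.$$

At fixed $T$ the chain is therefore reversible with respect to $\pi(x)\propto\prod_{e\in x}\lambda_e$. Its eigenvalues lie in $[0,1]$, since it stays put with probability at least $1/2$. As $T\to0$, $\pi$ tends to

$$\mu(\sigma)=\frac{\prod_{e\in\sigma}w_e^{-\alpha}}{\sum_{\tau\in\mathcal M}\prod_{e\in\tau}w_e^{-\alpha}}\qquad(\sigma\in\mathcal M),\tag{1}$$

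with $\mu=0$ outside $\mathcal M$.

## 3 Strong ergodicity

In this section the costs are fixed. Choose $W\ge n$ with $W^{-1}\le w_e\le W$ for all $e$. The letter $K$ denotes constants that depend only on $q,b,c$ and may change from line to line. We write $X\lesssim Y$ for $X\le W^KY$, so powers of $n$ are absorbed. We call $T$ *small* if $T\le W^{-K}$ with $K$ large enough. Then $\epsilon\lesssim\lambda_e\lesssim\epsilon$.

The Dirichlet form at fixed temperature is

$$\mathcal D(\phi)=\langle\phi,(1-G)\phi\rangle_\pi=\frac1{2n^2}\sum_{y\in\mathcal S}\ \sum_{e\in y:\,y-e\in\mathcal S}\pi(y)\,(\phi(y)-\phi(y-e))^2 .$$

We estimate it by adapting the canonical paths of Jerrum and Sinclair [14].

**Lemma 1 (Relaxation at fixed temperature).** *For small $T$ we have $\pi(\mathcal S\setminus\mathcal M)\lesssim\epsilon\,\pi(\mathcal M)$, and every $\phi$ with $\sum_x\pi(x)\phi(x)=0$ satisfies*

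$$\sum_x\pi(x)\phi(x)^2\lesssim\epsilon^{-2}\mathcal D(\phi),\qquad \sum_{x\notin\mathcal M}\pi(x)\phi(x)^2\lesssim\epsilon^{-1}\mathcal D(\phi).\tag{2}$$

*Proof.* For $x\notin\mathcal M$ we define a cover $Dx$ with one edge fewer. If some edge can be deleted, delete one. Otherwise $x$ is a disjoint union of stars. Since $|x|>n$, some row and some column have degree at least two. Take a leaf of each of these two stars, add the edge joining the leaves, and delete the two old edges at the leaves. Iterating $D$ takes any $x$ to a matching $\sigma_x$.

A state $y$ has at most $2n^6$ preimages under $D$, each of probability $\lesssim\epsilon\pi(y)$. Hence $\pi(D^{-1}y)\le\theta\pi(y)$ with $\theta\lesssim\epsilon$, and $\theta\le1/2$ for small $T$. Summing a geometric series gives

$$\pi\{x: D^kx=y\text{ for some }k\ge1\}\le2\theta\,\pi(y)\le\pi(y).\tag{3}$$

This proves the first assertion.

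The passage from $v$ to $Dv$ uses at most three transitions $\{y,y-e\}$. In each of them $|y|\le|v|+1$, and $y$ differs from $v$ in at most two edges. Thus $\pi(v)\lesssim\epsilon^{-1}\pi(y)$, and a given $y$ arises from $\lesssim1$ states $v$. By the Cauchy–Schwarz inequality and (3),

$$\sum_x\pi(x)(\phi(x)-\phi(\sigma_x))^2\le2n^2\sum_{v\notin\mathcal M}\pi(v)(\phi(v)-\phi(Dv))^2\lesssim\epsilon^{-1}\mathcal D(\phi).\tag{4}$$

We next join two matchings $\sigma,\tau$ by a path. Treat the cycles of $\sigma\triangle\tau$ in the order of their smallest rows. On a cycle $e_1,\dots,e_{2k}$ whose odd edges belong to $\tau$, first add $e_1$. Then, for $r=1,\dots,k-1$, add $e_{2r+1}$ and delete $e_{2r}$. Finally delete $e_{2k}$. The whole path stays in $\mathcal S$ and has at most $2n$ steps. The larger state $y$ of each transition has $n+1$ or $n+2$ edges.

For such a $y$ put $y^*=\sigma\triangle\tau\triangle y$. Then $y+y^*=\sigma+\tau$ as multisets. Since $y$ is a cover, $y^*$ is a partial matching with $n-1$ or $n-2$ edges.

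The pair $(y,y^*)$ determines $\sigma\cap\tau$ and the cycles. It also determines the cycle being treated, which contains the vertices of degree two in $y$. On earlier cycles $y$ agrees with $\tau$, and on later ones with $\sigma$. So at most two pairs $(\sigma,\tau)$ give the same $(y,y^*)$.

Every $y^*$ extends to a perfect matching by at most two edges, and each perfect matching arises in this way at most $n^2$ times. Therefore

$$\sum_{(\sigma,\tau)\text{ using }y}\pi(\sigma)\pi(\tau)\le2\pi(y)\,\frac{\sum_{y^*}\prod_{e\in y^*}\lambda_e}{\sum_{x\in\mathcal S}\prod_{e\in x}\lambda_e}\lesssim\epsilon^{-2}\pi(y).$$

The Cauchy–Schwarz inequality along the paths now gives

$$\sum_{\sigma,\tau\in\mathcal M}\pi(\sigma)\pi(\tau)(\phi(\sigma)-\phi(\tau))^2\lesssim\epsilon^{-2}\mathcal D(\phi).\tag{5}$$

Write the variance of $\phi$ as $\frac12\sum_{x,x'}\pi(x)\pi(x')(\phi(x)-\phi(x'))^2$, and insert $\phi(\sigma_x)$ and $\phi(\sigma_{x'})$. Then (3)–(5) give the first inequality in (2). By (3) and that inequality,

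$$\sum_{x\notin\mathcal M}\pi(x)\phi(\sigma_x)^2\le2\theta\sum_\sigma\pi(\sigma)\phi(\sigma)^2\lesssim\epsilon^{-1}\mathcal D(\phi).$$

Together with (4), this gives the second. ∎

**Theorem 1 (Convergence).** *Let $q>1$, $n\ge2$, and let all costs be positive.*

1. *If $c\le(q-1)/2$, the chain is strongly ergodic with limit $\mu$.*
2. *If $c<(q-1)/2$, then $\|pG(0,t)-\mu\|\le W^Kt^{-c\min\{1,\alpha\}}$ for all $p$ and all $t\ge1$.*
3. *If $c>(q-1)/2$, the chain is not weakly ergodic.*

*Proof.* We use the unnormalized stationary measure

$$\nu(x)=\frac{\epsilon^{|x|-n}\prod_{e\in x}(T+\gamma w_e)^{-\alpha}}{\sum_{\tau\in\mathcal M}\prod_{e\in\tau}(\gamma w_e)^{-\alpha}},$$

and write $\nu_t,\epsilon_t$ for the values at $T(t)$. On $\mathcal M$, $\nu$ increases to $\mu$ as $T\downarrow0$, and $\nu\ge(1-n\alpha^2WT)\mu$. Outside $\mathcal M$ it decreases to zero once $T$ is small, because $\partial_T\log\nu\ge\alpha(1/T-\alpha n^2W)>0$ there. By Lemma 1, $\|\nu-\mu\|\lesssim T+\epsilon$. In particular, the total mass of $\nu$ lies in $[1/2,2]$.

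Let $t'\ge t\ge W^K$. Stationarity and monotonicity give

$$\|\nu_tG(t,t')-\mu\|\le\sum_{r\ge t}\|\nu_r-\nu_{r+1}\|=\|\nu_t-\mu\|.$$

With $d_r=(p-\mu)G(t,r)$, it follows that

$$\|pG(t,t')-\mu\|\le\|d_{t'}\|+2\|\nu_t-\mu\|.\tag{6}$$

Assume $c\alpha\le1/2$. Following the $L^2$ approach of Holley and Stroock [15], put $N_r=\sum_xd_r(x)^2/\nu_r(x)$, so that $\|d_r\|^2\le2N_r$. We apply Lemma 1 with $\nu_r$ in place of $\pi$, which multiplies both sides of (2) by the same number.

The functions $\phi=d_r/\nu_r$ and $\chi=G(r)\phi=d_{r+1}/\nu_r$ have mean zero. Since the spectrum lies in $[0,1]$,

$$\sum_x\nu_r(x)\chi(x)^2\le N_r-\mathcal D(\phi),\qquad\mathcal D(\chi)\le\mathcal D(\phi).$$

The ratio $\nu_r/\nu_{r+1}$ is at most $1$ on $\mathcal M$, and at most $(\epsilon_r/\epsilon_{r+1})^{n^2}\le1+n^2/r$ elsewhere. Hence (2) yields

$$N_{r+1}\le N_r-\Big(1-\frac{W^K}{r\epsilon_r}\Big)\mathcal D(\phi)\le(1-W^{-K}\epsilon_r^2)N_r .\tag{7}$$

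The last step holds when $t$ exceeds a large enough power of $W$, because $r\epsilon_r\ge{\rm const}\cdot\sqrt r$.

Since $\sum_r\epsilon_r^2=\infty$, (7) gives $d_{t'}\to0$. Letting $t'\to\infty$ and then $t\to\infty$ in (6) proves assertion 1.

For assertion 2 take $t=\lfloor t'/2\rfloor$. We have $\nu_t(x)\ge\frac12(\min_e\lambda_e/2)^{n^2}$, so $\log N_t\lesssim\log t$. Also $\sum_{r=t}^{t'-1}\epsilon_r^2\ge{\rm const}\cdot t^{1-2c\alpha}$, with a positive exponent. Thus (7) gives $\|d_{t'}\|\le1/t$ for $t\ge W^K$, and (6) gives the claim. For smaller times the claim is trivial after increasing $K$.

For assertion 3, start from a matching $\sigma$ at time $s$. In a state $\sigma+e$, only $e$ can be deleted. Until it has $n+2$ edges, the chain therefore stays in the set consisting of $\sigma$ and the states $\sigma+e$.

An excursion from $\sigma$ begins at time $r$ with probability $\lesssim\epsilon_r$. It then ends with a second addition with probability $\lesssim\epsilon_r$, because the deletion has probability $1/(2n^2)$ at every step. The probability of ever leaving the set is thus $\lesssim\sum_{r\ge s}\epsilon_r^2$, which tends to zero as $s\to\infty$. The sets belonging to different matchings are disjoint, so weak ergodicity fails. ∎

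From now on the $w_e$ are independent exponential variables of mean one, and $\mathbb E$ denotes the average over them. The *mean final cost* is

$$\bar E_n=\mathbb E\sum_\sigma\mu(\sigma)E(\sigma).$$

*Remark 1.* If $c<(q-1)/2$, the mean cost at any time $t\ge n^K$ is $\bar E_n+o(1)$, for any initial state. To see this, apply assertion 2 with $W=n^7$. The condition on the costs fails with probability at most $2n^{-5}$. Since $\mathbb E(\sum_ew_e)^2\le2n^4$, this event contributes at most $2n^{-1/2}$.

*Remark 2.* The full edge set is at distance $n^2-n$ from every matching, so $R\ge(n^2-n)/2$. The general theorem of [5] therefore covers only exponents $c=O(n^{-2})$ in this problem.

## 4 Final cost for $1<q<2$

Put $u_{ij}=nw_{ij}$ and $a_{ij}=u_{ij}^{-\alpha}$. Let $Z$ be the permanent of the leading $(n-1)\times(n-1)$ block of $(a_{ij})$. Let $Z_{I,J}$ be the permanent of this block without the rows $I$ and the columns $J$. Define

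$$B_{ij}=\frac{Z_{i,j}}Z,\qquad\rho_n=\sum_{i,j<n}a_{in}B_{ij}a_{nj},\qquad\psi_n(u)=\mathbb E\,\frac1{1+u^\alpha\rho_n}.$$

The full permanent is $Z(a_{nn}+\rho_n)$, and $\rho_n$ is independent of $u_{nn}$. Under $\mu$ the edge $(n,n)$ is used with probability $1/(1+u_{nn}^\alpha\rho_n)$. By symmetry, for bounded or nonnegative $g$,

$$\mathbb E\sum_\sigma\mu(\sigma)\,\frac1n\sum_{e\in\sigma}g(u_e)=\int_0^\infty g(u)\,{\rm e}^{-u/n}\psi_n(u)\,du.\tag{8}$$

This holds for every $q>1$. The choice $g(u)=u$ gives $\bar E_n$, so we need both the limit of $\psi_n$ and a uniform bound on its tail.

In the rest of this section $\alpha>1$, and $C$ denotes constants independent of $n$. Let $y_1<y_2<\cdots$ be a Poisson process of rate one, and put $\Sigma=\sum_iy_i^{-\alpha}$. This is a positive stable variable, with $\mathbb E\,{\rm e}^{-s\Sigma}=\exp(-\Gamma(1-\gamma)s^\gamma)$. It has finite moments of order less than $\gamma$. Integrating the Laplace transform against $s^{\gamma r-1}$ gives

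$$\mathbb E\,\Sigma^{-\gamma r}=\frac{\Gamma(1+r)}{\Gamma(1+\gamma r)\,\Gamma(1-\gamma)^r}\qquad(r>0).\tag{9}$$

**Lemma 2 (One row).** *Let $a_1,\dots,a_k$, with $k\le n$, be independent copies of $a_{11}$. For fixed $\zeta_j>0$ put $Y=\sum_ja_j\zeta_j$ and $m=n^{-1}\sum_j\zeta_j^\gamma$. Then*

$$\mathbb E\,Y^{-\gamma p}\le\Gamma(1+p)\,m^{-p}\quad(p>0),\qquad\mathbb E\,Y^{\gamma/2}\le Cm^{1/2},\tag{10}$$

*where $C$ depends only on $q$.*

*Proof.* Write $a_j=u_j^{-\alpha}$, and regard $u_j\zeta_j^{-\gamma}$ as the first point of a Poisson process of rate $\zeta_j^\gamma/n$. The superposition of these independent processes has rate $m$, so its points can be written as $y_i/m$. Hence $m^\alpha y_1^{-\alpha}\le Y\le m^\alpha\Sigma$, and both bounds follow. ∎

The next two inequalities come from standard switching and concavity arguments.

**Lemma 3 (Permanents).** *For $|I|=|J|$,*

$$Z_{I,J}/Z\le{\rm per}\,(B_{ij})_{i\in I,\,j\in J}.\tag{11}$$

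*If a $k\times k$ matrix has i.i.d. positive entries $x_{ij}$ with integrable logarithm, then*

$$\mathbb E\log{\rm per}\,(x_{ij})\ge\sum_{j=1}^k\mathbb E\log(x_{11}+\dots+x_{1j}).\tag{12}$$

*Proof.* Fix $i\in I$. Take a perfect matching of the block and a matching that misses exactly the rows $I$ and the columns $J$. Their symmetric difference contains an alternating path from $i$ to some $j\in J$. Exchange the two matchings along this path. The exchange preserves the product of their weights. It is injective, because it preserves the symmetric difference. Thus

$$Z\,Z_{I,J}\le\sum_{j\in J}Z_{i,j}\,Z_{I-i,J-j},$$

and (11) follows by induction on $|I|$.

For (12), expand the permanent as $\sum_jx_{1j}P_j$, and put $x=\sum_jx_{1j}$. By concavity, its logarithm is at least $\log x+\sum_j(x_{1j}/x)\log P_j$. The minors $P_j$ are independent of the first row, so we may take expectations and use induction. ∎

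We now prove the tail estimate. Resampling one row controls only moments of low order. Inequality (11) allows us to resample any fixed number of rows at once.

**Lemma 4 (Negative moments).** *For every $\theta>0$, $\limsup_{n\to\infty}\mathbb E\,\rho_n^{-\theta}<\infty$.*

*Proof.* It suffices to take $\theta=\gamma p$ with $p=k/2$ and $k$ a positive integer. Let $n>k$, and put

$$\xi_i=\frac1n\sum_{j<n}B_{ij}^\gamma,\qquad\beta=\frac1n\sum_{i<n}\xi_i .$$

Replace the first $k$ rows of the block by independent copies $\tilde a_{rj}$, and call the new permanent $\tilde Z$. Expanding along these rows and using (11), we get

$$\frac{\tilde Z}Z\le\sum_\tau\prod_{r=1}^k\Big(\sum_j\tilde a_{rj}B_{\tau(r)j}\Big),$$

where $\tau$ runs over the permutations of $\{1,\dots,k\}$. Raise this to the power $\gamma/2$, which is subadditive, and average over the new rows only. Denoting that average by $\tilde{\mathbb E}$, we obtain from Lemma 2

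$$V:=\tilde{\mathbb E}\,\tilde Z^{\gamma/2}\le k!\,C^k\,Z^{\gamma/2}\prod_{i=1}^k\xi_i^{1/2}.$$

Now $V$ is also the conditional expectation of $Z^{\gamma/2}$ given the rows that were not replaced. Hence $\mathbb E[Z^{\gamma/2}/V]=1$, and

$$\mathbb E\prod_{i=1}^k\xi_i^{-1/2}\le k!\,C^k .$$

By the inequality of arithmetic and geometric means, $2\beta$ is at least the average of $\prod_{i\in I}\xi_i^{1/k}$ over all $k$-element sets $I$. Convexity and the symmetry of the rows then give $\mathbb E\,\beta^{-p}\le2^pk!\,C^k$.

Write $\rho_n=\sum_ia_{in}\zeta_i$ with $\zeta_i=\sum_jB_{ij}a_{nj}$. By Lemma 2, the average of $\rho_n^{-\gamma p}$ over the last column is at most $\Gamma(1+p)$ times

$$\Big(\frac1n\sum_i\zeta_i^\gamma\Big)^{-p}\le\beta^{-p}\sum_i\frac{\xi_i}{n\beta}\Big(\frac{\zeta_i^\gamma}{\xi_i}\Big)^{-p}.$$

Here we used Jensen's inequality with the weights $\xi_i/(n\beta)$. By Lemma 2 again, each $(\zeta_i^\gamma/\xi_i)^{-p}$ has average at most $\Gamma(1+p)$ over the last row. Altogether

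$$\mathbb E\,\rho_n^{-\gamma p}\le\Gamma(1+p)^2\,2^p\,k!\,C^k,\tag{13}$$

with the constant $C$ of (10). ∎

We find the limit of $\psi_n$ by the cavity method. The proof uses the monomer–dimer recursion [16], a symmetry argument for its uniqueness as in [17], and Walkup's splitting of the costs [18]. Stable laws solve the cavity equation for the same reason as in the theory of Lévy matrices [19].

Let $m_*=(\mathbb E\,\Sigma^{-\gamma})^{1/2}$ and $\rho=m_*^{2\alpha}\Sigma\Sigma'$, where $\Sigma'$ is an independent copy of $\Sigma$. By (9),

$$\mathbb E\,\rho^{-\gamma r}=\Lambda^r\,\frac{\Gamma(1+r)^2}{\Gamma(1+\gamma r)^2},\qquad\Lambda=\frac{\Gamma(q)}{\Gamma(2-q)}.\tag{14}$$

**Lemma 5 (Limit of the edge density).** *For every $u>0$, $\psi_n(u)\to\psi(u):=\mathbb E(1+u^\alpha\rho)^{-1}$.*

*Proof.* Fix a continuous $g$ with compact support in $(0,\infty)$ and $|g|\le1$. For $|s|\le1$ put

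$$h(u)=u^{-\alpha}{\rm e}^{sg(u)},\qquad f_n(s)=n^{-1}\,\mathbb E\log{\rm per}\,(h(u_{ij})).$$

The function $f_n$ is convex, and $f_n'(0)$ equals (8). We shall prove that $f_n'(0)\to J_0:=\int g\psi\,du$. This suffices, because each $\psi_n$ is decreasing and $\psi$ is continuous.

*Step 1: allowing uncovered vertices.* Fix $0<z<1$ and put $L=z^{-3/(\alpha-1)}$. Let $H$ be the graph on all $2n$ vertices formed by the edges with $u_e\le L$. Give a partial matching $M$ of $H$ the weight $\prod_{e\in M}h(u_e)$, times $z$ for each uncovered vertex. Let $\Xi_H$ be the total weight. The ratios $x_H(v)=\Xi_{H-v}/\Xi_H$ lie in $[0,1/z]$ and satisfy

$$x_H(v)=\Big(z+\sum_{v'\sim v}h(u_{vv'})\,x_{H-v}(v')\Big)^{-1}.\tag{15}$$

Consider the random tree in which the edges from each vertex to its children are marked by a rate-one Poisson process on $[0,L]$. As $n\to\infty$, the neighbourhoods of any fixed radius of two given vertices of $H$ converge to those of the roots of two independent such trees.

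Let $X^{(k)}$ be the root value obtained from (15) on the tree with the value $0$ at depth $k$. The recursion reverses order, so $X^{(2k)}$ increases to a limit $X^-$ and $X^{(2k+1)}$ decreases to a limit $X^+\ge X^-$. Any boundary values in $[0,1/z]$ at depth $k$ give a root value between $X^{(k)}$ and $X^{(k+1)}$.

The limits satisfy $1/X^\pm=z+\sum_{y_i\le L}h(y_i)X_i^\mp$. The Mecke formula for Poisson sums gives

$$1-z\,\mathbb EX^+=\int_0^L\mathbb E\,\frac{h(u)X^-\tilde X^+}{1+h(u)X^-\tilde X^+}\,du,$$

where a tilde denotes an independent copy. The same integral equals $1-z\,\mathbb EX^-$. Hence $X^+=X^-=:X$ almost surely.

An edge $e=vv'$ of $H$ is occupied with probability $h(u_e)Q/(1+h(u_e)Q)$, where $Q=x_{H-e}(v)\,x_{H-v}(v')$. The variable $Q$ is independent of $u_e$, and by the above it converges in law to $X\tilde X$. For $F_n(z,s)=n^{-1}\mathbb E\log\Xi_H$ we therefore have, with bounded convergence,

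$$\partial_sF_n(z,s)\to J(z,s):=\int_0^Lg(u)\,\mathbb E\,\frac{h(u)X\tilde X}{1+h(u)X\tilde X}\,du.\tag{16}$$

Similarly, the mean fraction $\delta_n=z\,\mathbb E\,x_H(v)$ of uncovered rows tends to $z\,\mathbb EX$.

*Step 2: the limit $(z,s)\to(0,0)$.* Put $m=\mathbb EX^\gamma$ and $S=\sum_{i\ge1}y_i^{-\alpha}X_i$, with independent copies $X_i$ of $X$. The points $y_iX_i^{-\gamma}$ form a Poisson process of rate $m$, so $S$ has the law of $m^\alpha\Sigma$.

The terms of $S$ with $y_i>L$ have total mean at most $z^2/(\alpha-1)$. Their sum thus exceeds $z$ with probability $O(z)$. The recursion gives

$${\rm e}^{-|s|}S\le1/X\le z+{\rm e}^{|s|}S,\tag{17}$$

where the upper bound always holds and the lower bound holds outside that event.

Since $X\le1/z$, the lower bound implies $m\le{\rm e}^{|s|}m_*^2/m+O(z^{1-\gamma})$. Hence $\limsup m\le m_*$. The upper bound and Fatou's lemma then give $\liminf m\ge\mathbb E(m_*^\alpha\Sigma)^{-\gamma}=m_*$. By (17), $1/X$ converges in law to $m_*^\alpha\Sigma$. Consequently

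$$J(z,s)\to J_0,\qquad z\,\mathbb EX\le z^\gamma m\to0.\tag{18}$$

*Step 3: returning to perfect matchings.* Adding an edge $e$ to a graph multiplies $\Xi$ by at most $1+h(u_e)/z^2$. Adding all the edges with $u_e>L$ shows that, uniformly in $n$,

$$f_n(s)\le F_n(z,s)+O(z^{-2}L^{1-\alpha})=F_n(z,s)+O(z).\tag{19}$$

For the opposite bound take $s=0$ and $\eta=z^{2/(\alpha+1)}$. We may write $u_e=\min\{u'_e/(1-\eta),\,u''_e/\eta\}$, where $u'$ and $u''$ are independent copies of the array $u$. A maximum is at least a convex combination, so

$$a_e\ge(1-\eta)^{\alpha+1}(a'_e+z^2a''_e).$$

Expanding the permanent gives

$${\rm per}\,(a_{ij})\ge(1-\eta)^{(\alpha+1)n}\,\Xi_{H'}\,\langle Z''_M\rangle .$$

Here $H'$ is built from $u'$, and the bracket is the weighted average over its partial matchings $M$. The quantity $Z''_M$ is the permanent of $a''$ on the rows and columns left uncovered by $M$.

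Suppose $M$ leaves $k$ rows uncovered. The minimum of $j$ copies of $u_e$ has mean $n/j$, so (12) and Jensen's inequality give

$$\mathbb E\log Z''_M\ge\alpha\sum_{j=1}^k\log\frac jn\ge-\alpha k\Big(1+\log\frac nk\Big).$$

Applying Jensen's inequality to the bracket, and then to this convex function of $k$, we obtain

$$f_n(0)\ge F_n(z,0)+(\alpha+1)\log(1-\eta)-\alpha\delta_n(1-\log\delta_n).\tag{20}$$

Subtract (20) from (19), let $n\to\infty$ using (16), and then let $z\to0$ using (18). The result is

$$\limsup_{n\to\infty}\,[f_n(s)-f_n(0)]\le sJ_0+o(|s|)\qquad(s\to0).\tag{21}$$

Since $sf_n'(0)\le f_n(s)-f_n(0)$ for both signs of $s$, we conclude that $f_n'(0)\to J_0$. ∎

**Theorem 2 (Final cost for $1<q<2$).** *Let the costs be independent exponentials of mean one, and fix $q$. As $n\to\infty$,*

$$\bar E_n\sim\begin{cases}\dfrac{2\,\Gamma(q)^2\,\Gamma(3-2q)}{\Gamma(2-q)^2\,\Gamma(2q-1)}&(1<q<3/2),\\[3mm]\log n&(q=3/2),\\[2mm]\Lambda^\alpha\,\Gamma(1+\alpha)^2\,\Gamma(2-\alpha)\;n^{2-\alpha}&(3/2<q<2),\end{cases}$$

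*where $\alpha=1/(q-1)$ and $\Lambda=\Gamma(q)/\Gamma(2-q)$. In the first case, the cost of a matching drawn from $\mu$ also converges in probability to the stated constant.*

*Proof.* Put $\kappa_n=\mathbb E\,\rho_n^{-1}$. The definition of $\psi_n$ gives

$$0\le\kappa_nu^{-\alpha}-\psi_n(u)\le u^{-2\alpha}\,\mathbb E\,\rho_n^{-2}.\tag{22}$$

The same relation holds for $\psi$ and $\rho$. Multiply by $u^\alpha$, and let $n\to\infty$ and then $u\to\infty$. Lemmas 4 and 5 and (14) show that

$$\kappa_n\to\mathbb E\,\rho^{-1}=\Lambda^\alpha\Gamma(1+\alpha)^2 .$$

If $\alpha>2$, then $u\psi_n(u)\le\min\{u,Cu^{1-\alpha}\}$ for large $n$, and this bound is integrable. Dominated convergence in (8) gives

$$\bar E_n\to\mathbb E\,\rho^{-2\gamma}\int_0^\infty\frac{v\,dv}{1+v^\alpha}=\frac{4\Lambda^2}{\Gamma(1+2\gamma)^2}\cdot\frac{\Gamma(1+2\gamma)\Gamma(1-2\gamma)}2,$$

which is the stated constant.

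If $1<\alpha\le2$, then (8) and (22) give

$$\bar E_n=\kappa_n\int_1^\infty u^{1-\alpha}{\rm e}^{-u/n}\,du+O(1).$$

The integral is asymptotic to $\Gamma(2-\alpha)n^{2-\alpha}$ for $\alpha<2$, and to $\log n$ for $\alpha=2$. In the latter case $\Lambda=1/2$, so $\kappa_n\to1$.

It remains to prove convergence in probability for $\alpha>2$. By (10), $\log Y-\alpha\log m$ has a bounded second moment. Thus $\log{\rm per}\,(h(u_{ij}))$ has bounded conditional variance given all rows but one. By the Efron–Stein inequality, its variance is $O(n)$. It follows that

$$\frac1n\log\sum_\sigma\mu(\sigma)\exp\Big(s\sum_{e\in\sigma}g(u_e)\Big)-[f_n(s)-f_n(0)]\to0$$

in probability. Markov's inequality and (21), for small $s$ of both signs, show that $n^{-1}\sum_{e\in\sigma}g(u_e)\to\int g\psi\,du$ in probability.

By scaling, this holds for every continuous $g$ with compact support in $(0,\infty)$. Let such functions increase to $u$, with $0\le g(u)\le u$. By (8) and the integrable bound above, the mean of $E(\sigma)-n^{-1}\sum_{e\in\sigma}g(u_e)$ tends to zero uniformly in large $n$. This proves the claim. ∎

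*Remark 3.* The Taylor series of $\log\Gamma$ turns the constant for $q<3/2$ into

$$2\exp\Big(\sum_{k=3,5,7,\dots}\frac{2(2^k-2)\zeta(k)}k\,(q-1)^k\Big),$$

where $\zeta$ is the Riemann zeta function. The constant therefore increases strictly from $2$ to $\infty$. At $q=5/4$ it is about $2.19$.

*Remark 4.* Formula (14) with $r=1$ gives $\int\psi\,du=1$. A typical edge of the final state thus has cost of order $1/n$ throughout $1<q<2$. The divergence for $q\ge3/2$ comes from a vanishing fraction of the edges.

## 5 Case of $q\ge2$

The series $\Sigma$ diverges in this range, and we argue differently.

**Theorem 3 (Final cost for $q\ge2$).** *Let the costs be independent exponentials of mean one, and fix $q$. As $n\to\infty$,*

$$\bar E_n\sim\frac n{\log n}\quad(q=2),\qquad\qquad\bar E_n\sim\frac{q-2}{q-1}\,n\quad(q>2).$$

*Proof.* Let $q=2$, so that $\alpha=\gamma=1$. The first bound in (10) holds with the same proof. For the second, note that

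$$\mathbb E[a_j;\,a_j\le1]\le Cn^{-1}\log n,\qquad\mathbb E[a_j^{1/2};\,a_j>1]\le2/n .$$

Splitting $Y$ accordingly gives

$$\mathbb E\,Y^{1/2}\le(Cm\log n)^{1/2}+\frac2n\sum_j\zeta_j^{1/2}\le C'(m\log n)^{1/2}.$$

The proof of Lemma 4 now applies with $C$ replaced by $C'(\log n)^{1/2}$. Taking $k=4$ in (13), we get $\mathbb E\,\rho_n^{-2}=O(\log^2n)$.

Use (8) with $g=1$, and split the integral at $U=\log^3n$. By (22),

$$1=\int_0^U{\rm e}^{-u/n}\psi_n(u)\,du+(1+o(1))\,\kappa_n\log n+o(1).$$

In particular $\kappa_n=O(1/\log n)$. The function $v\mapsto v\log(1+U/v)$ is concave and increasing, so

$$\int_0^U\psi_n(u)\,du=\mathbb E\big[\rho_n^{-1}\log(1+U\rho_n)\big]\le\kappa_n\log(1+U/\kappa_n)\to0 .$$

Hence $\kappa_n\sim1/\log n$. Using (22) in (8) with $g(u)=u$ gives $\bar E_n=n\kappa_n+O(\log^3n)$, as required.

Now let $q>2$, so that $\alpha<1$. For $|s|<1$ define the convex function

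$$\varphi_n(s)=\frac1n\,\mathbb E\log\frac{{\rm per}\,(w_{ij}^{-\alpha}{\rm e}^{sw_{ij}})}{n!},$$

which satisfies $\varphi_n'(0)=\bar E_n/n$. Jensen's inequality gives

$$\varphi_n(s)\le\log\Gamma(1-\alpha)-(1-\alpha)\log(1-s).$$

By (12), $\varphi_n(0)\ge n^{-1}\sum_{j\le n}\mathbb E\log A_j$, where $A_j$ is the arithmetic mean of $j$ independent copies of $w_e^{-\alpha}$. Apply the law of large numbers and Fatou's lemma to the logarithm of the ratio of $A_j$ to the geometric mean, which is nonnegative. This gives $\liminf_j\mathbb E\log A_j\ge\log\Gamma(1-\alpha)$. Therefore

$$\limsup_{n\to\infty}\,s\bar E_n/n\le-(1-\alpha)\log(1-s).$$

Letting $s\to0$ from both sides, we obtain $\bar E_n/n\to1-\alpha=(q-2)/(q-1)$. ∎

## 6 Discussions

In this problem the generalized transition probability converges much faster than the general bound of [5] suggests. The critical cooling exponent is independent of the system size, and below it the final cost is reached in polynomial time. The conjectured convergence to the optimum fails, however, for every $q>1$. The limiting ratio of the mean final cost to the optimal cost exceeds $1.37$ for $1<q<3/2$, and it is infinite for $q\ge3/2$.

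Formula (1) shows two sources of loss. At low temperature every added edge carries the same power of $T$, whatever its cost. The chain therefore minimizes the number of edges first, which raises the best available cost from about $1.456$ to $\pi^2/6$. Among the perfect matchings it then favours a small product of the costs rather than a small sum, and it keeps fluctuating even at $T=0$.

The loss does not vanish near the Boltzmann case. As $q\downarrow1$ the constant tends to $2$, whereas Boltzmann annealing with a slow enough logarithmic schedule reaches the optimum.

The limit (1) depends only on the tail of the acceptance probability. If uphill moves are accepted with probability $f(\Delta/T)$, where $f(v)\sim{\rm const}\cdot v^{-\alpha}$, the stationary distribution has the same zero-temperature limit. Theorems 2 and 3 give its cost.

Our analysis uses the reversibility that comes from single-edge moves and an additive cost. It does not cover moves that exchange several edges at once. It also concerns the state occupied at late times, so it does not bound the best state visited or the cost obtained by stopping at a well-chosen positive temperature.
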